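# Noise Creates an Accuracy-Interpretability Tradeoff in Mazes, but Only a Logarithmic One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic mazes have optimal policies that are shallow decision trees with linear tests. We ask what remains of this when actions are noisy, and when the environment is not a maze. Exact optimality is lost. If the agent can slip sideways, a single wall in the plane can force every optimal tree to be arbitrarily deep. Near-optimality survives in great generality. Suppose that the dynamics of a Markov decision process on a lattice are selected by linear tests, and that its value is Lipschitz wherever the outcomes of the tests are constant. We prove that a tree of logarithmic depth is then $(1+\epsilon)$-optimal from every state. For noisy mazes in fixed dimension, such a tree can be found in polynomial time, even with exponentially many states. For slippery mazes with $k$ obstacles in fixed dimension, the depth needed is $\Theta(\log k+\log(1/\epsilon))$.

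## 1 Introduction

An interpretable policy is useful only if it also performs well, so one would like to know how much performance interpretability costs. Mansour, Moshkovitz and Rudin (2022) showed that in mazes it costs nothing. For $k$ box obstacles in fixed dimension, some optimal policy is a linear decision tree of depth $O(\log k)$, however large the obstacles are. Their agent moves deterministically, except that it may occasionally stand still. They asked what happens under other kinds of noise, and in environments other than mazes.

The agent in a standard gridworld slips sideways. It cannot follow a line from corner to corner, and its best behavior near a wall depends on the details of the noise. Grouping nearby states does not obviously help. The usual error bound multiplies the error within a group by the horizon, and the horizon can be exponential in the description of the maze. We answer both questions.

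**Theorem 1 (main theorem, informal).** *Consider a Markov decision process (MDP) on a region of $\mathbb Z^d$ of width $N$, whose dynamics are selected by $m$ linear tests with small integer coefficients. Suppose that its optimal value is Lipschitz wherever the outcomes of the tests are constant. Then it has a $(1+\epsilon)$-optimal tree policy of depth $\mathrm{poly}(d)\cdot(\log(m/\epsilon)+\log\log N)$. For mazes with $k$ obstacles and sideways slip, in fixed dimension, the depth needed is $\Theta(\log k+\log(1/\epsilon))$, with no dependence on $N$.*

The proof assigns to each state one of a few *prototype* states, and the agent takes the action that is optimal at the prototype. The assignment minimizes the value of the prototype plus a penalty. We design the penalty so that the agent loses at most $\epsilon$ per step, however far away its prototype is.

### Summary of Contribution

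- **Beyond mazes.** Environments described by linear tests have near-optimal policies described by linear tests (Theorem 2). This covers wind, terrain costs, arbitrary bounded moves and several robots. The Lipschitz hypothesis cannot be dropped.
- **Finding the policy.** For bounded noisy mazes in fixed dimension, the tree is computed in time polynomial in $k$, $1/\epsilon$ and $\log N$ (Theorem 3).
- **A tight tradeoff.** For slippery mazes, our depth bounds match in $k$ and $\epsilon$ (Theorem 4). One wall in the plane already requires $\Omega(\epsilon^{-1/6})$ leaves.

### Related Work

**Interpretable policies.** The closest work is Mansour et al. (2022), whose model, corners and surfaces we use. Other methods extract or optimize a tree for a given MDP (Bastani et al., 2018; Vos and Verwer, 2023). Kinská et al. (2026) show experimentally that allowing an error $\epsilon$ can shrink trees greatly. These methods do not bound the necessary depth in terms of the environment. Guyard et al. (2026) study linear tree policies for integer programs. We know of no earlier matching depth bounds for stochastic mazes.

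**Succinct MDPs.** Simple dynamics can have very complex optimal policies (Dong et al., 2020). Chatterjee et al. (2018) compute upper and lower bounds on values of MDPs with numerical state variables. Ajdarów et al. (2025) study interval strategies for MDPs with one counter.

**Techniques.** Deriving a feedback from an inf-convolution is an idea from control theory (Clarke et al., 1997). Comparing two problems by doubling the variables follows Crandall and Lions (1984). Ancona and Bressan (2007) obtain nearly optimal piecewise constant feedbacks from a minimum of finitely many functions, and Akian et al. (2008) use related representations numerically. These works concern deterministic dynamics that vary continuously. Our dynamics are stochastic and discontinuous, and differences of one lattice step near a wall must be preserved. We also borrow a proximity argument from integer programming (Cook et al., 1986) and the Markov chain approximation method (Kushner and Dupuis, 2001). Flattening a fluid value function near boundaries, as in Appendix A, is familiar in queueing (Meyn, 2009).

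## 2 Setup and Problem Formulation

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $0<\epsilon\le 1/2$.

### 2.1 Maze Definition

An *obstacle* is an open axis-aligned box with endpoints in $\mathbb Z\cup\{\pm\infty\}$. A *$(k,d)$-maze* has $k\ge1$ obstacles and a goal $g\in\mathbb Z^d$ outside them. The actions are the unit moves $\pm e_i$. A move that would end inside an obstacle is *blocked* and leaves the agent in place. Each step costs 1 until the goal is reached.

The state set $S$ consists of the free lattice points connected to $g$. We write $D(s,z)$ for the length of a shortest path between two states, and $D(s)=D(s,g)$.

The list $L^i$ contains $g_i$ and the finite obstacle endpoints in coordinate $i$. Two states lie in the same *cell* if $s_i-\ell$ has the same sign ($-$, $0$ or $+$) at both, for all $i$ and $\ell\in L^i$. There are at most $(4k+3)^d$ cells. Each is a box, and the cell of a state determines which moves are blocked there.

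Fix $p>1/2$. Implicit constants may depend on $p$.

- In a *noisy maze*, the chosen move is executed with probability at least $p$. Otherwise another move, or none, is executed. The probabilities may depend on the action and the cell.
- A *slippery maze* is the following special case. The chosen move has probability $p$, the opposite move has probability $\beta'$, and each sideways move has probability $\beta$. With the remaining probability the agent stands still. We write $\mu=p-\beta'$.

The uniform noise of Mansour et al. corresponds to $\beta=\beta'=0$.

### 2.2 Environments Beyond Mazes

A *polyhedral MDP* has a goal $g\in\mathbb Z^d$, finitely many actions, and integer affine functions $h_1,\dots,h_m$ that include all the $x_i-g_i$. Lattice points $s,y$ lie in the same cell, written $s\sim y$, if every $h_j$ has the same sign at both. Thus $g$ is alone in its cell. For integers $A\ge1$ and $N\ge4$, we require the following.

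- The state set $S$ is a union of cells, and $|h_j|\le N$ on $S$.
- The linear part $\dot h_j$ of each $h_j$ has norm at most $A$.
- At $s\ne g$, action $a$ costs $c(s,a)\ge1$ and moves the agent to $s+\xi\in S$, where $\|\xi\|\le A$. The cost and the law of $\xi$ depend only on $a$ and the cell of $s$.

Let $V^\pi(s)$ be the expected cost of reaching $g$ under policy $\pi$. Let $V^*$ be the optimal value, which we assume is finite. For $\kappa\ge1$, a function $V$ is *$\kappa$-regular* if
$$|V(s)-V(y)|\le\kappa\|s-y\|\qquad\text{whenever }s\sim y.$$

The *drift* of $f$ under action $a$ is $\mathcal L_af(s)=\mathbb Ef(s+\xi)-f(s)$. In a noisy maze, suppose that $f$ changes by at most $b$ between neighboring states and that the move $a$ lowers it by $b$. Then
$$\mathcal L_af(s)\le-(2p-1)b.\tag{1}$$
Applying this to $D(\cdot,z)$ gives $V^*(s)\le\kappa D(s,z)+V^*(z)$ with $\kappa=1/(2p-1)$. A bounded noisy maze is therefore a polyhedral MDP with $m\le d(2k+1)$, $A=1$ and $\kappa$-regular value.

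### 2.3 Interpretable Policy

A *tree policy* is a binary decision tree with an affine threshold test of the state at each inner node and an action at each leaf. Its complexity is its depth. The points of $\mathbb R^d$ that reach a given leaf form a convex set. A policy is *$(1+\epsilon)$-optimal* if $V^\pi(s)\le(1+\epsilon)V^*(s)$ for every $s\in S$.

We use *point location*: the signs of any $n\ge2$ affine functions on $\mathbb R^d$ are determined by a tree of depth $d^{O(1)}\log n$ (Meiser, 1993). For fixed $d$, a tree of depth $O(\log n)$ can be built in polynomial time (Dobkin and Lipton, 1976).

### 2.4 Problem Formulation and Main Theorems

We seek the smallest depth of a $(1+\epsilon)$-optimal tree policy.

**Theorem 2 (polyhedral MDPs).** *Every polyhedral MDP with $\kappa$-regular optimal value has a $(1+\epsilon)$-optimal tree policy of depth*
$$d^{O(1)}\log\frac{m\kappa A\log N}{\epsilon}.$$

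**Theorem 3 (finding the policy).** *Fix $d$. Consider a noisy maze whose states lie in $[0,N]^d$ and whose lists lie in $[0,N]$. A $(1+\epsilon)$-optimal tree policy of depth $O(\log(k/\epsilon)+\log\log N)$ can be computed in time polynomial in $k$, $1/\epsilon$, $\log N$ and the bit length of the transition probabilities.*

**Theorem 4 (slippery mazes).**

(a) *Every slippery $(k,d)$-maze, bounded or not, has a $(1+\epsilon)$-optimal tree policy of depth $d^{O(1)}\log(k/\epsilon)$.*

*Now fix $d\ge2$ and slip probabilities with $\beta>0$.*

(b) *There is $c>0$ such that, for every large multiple $n$ of 3, some maze with $2d-3$ obstacles has the following property. For every tree policy $\pi$ with $M\le cn^{1/8}$ leaves, some state $s$ satisfies*
$$V^*(s)=O(n)\qquad\text{and}\qquad V^\pi(s)\ge V^*(s)+c\sqrt n/M^2.$$

(c) *For $k>2d$, some $(k,d)$-maze has no 2-optimal tree policy with at most $k-2d$ leaves.*

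Take $n$ to be a small constant times $\epsilon^{-4/3}$ in (b). Then a $(1+\epsilon)$-optimal tree needs $\Omega(\epsilon^{-1/6})$ leaves. For fixed $d$ and $k\ge2d-3$, the worst-case depth is therefore $\Theta(\log k+\log(1/\epsilon))$.

Theorems 2 and 3 are proved in Section 4, and Theorem 4 in the appendices.

## 3 Gentle Start: One Wall in the Plane

This section gives intuition only.

**Why there is a tradeoff.** Put the agent above a wall of length $n$ and the goal below it, off center. Without noise, a straight line separates the states that should go left from those that should go right.

With noise, walking a distance $x$ along the wall pushes the agent about $\sqrt x$ away from it, and this displacement must later be undone. An agent that starts far from the wall has no such loss, since its slips cancel on average. The two ends of the wall are at different distances, so the break-even set is curved. A tree approximates this curve by a polygon. Between the curve and the polygon, the agent walks the wrong way.

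**Why the tradeoff is mild.** A state at distance 3 from the wall needs a prototype at distance exactly 3. A state at distance $10^6$ can use a prototype that is thousands of steps away, since both have the same dynamics. The allowed distance to the prototype can thus be proportional to the distance to the wall. This leaves only logarithmically many scales.

Rounding to the nearest prototype is not safe, because neighboring prototypes may send the agent back and forth. We instead choose the prototype by a minimization. The minimum is a single potential function that decreases in expectation, even when the prototype changes.

## 4 Algorithm for Building a Near-Optimal Interpretable Policy

### 4.1 Drift, Corners and Surfaces

The following standard claim follows from optional stopping.

**Claim 1.** *Let $U$ have bounded increments, and let $\lambda>0$.*

(i) *If $U$ is bounded below and $\mathcal L_{\pi(s)}U(s)\le-\lambda c(s,\pi(s))$ for all $s\ne g$, then $\lambda V^\pi\le U-U(g)$.*

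(ii) *If $\mathcal L_aU(s)\ge-\lambda c(s,a)$ for all $a$ and $s\ne g$, then $\lambda V^*\ge U-U(g)$.*

In a maze, take finite lists $G^i\supseteq L^i$ of integers. A *corner* is a state in $\prod_iG^i$. The *surface* of a state $s$ is a box. Its $i$-th side is $\{s_i\}$ if $s_i\in G^i$. Otherwise it is the closed interval, possibly unbounded, between the nearest elements of $G^i$.

A surface meets no obstacle, because obstacles are open and their finite endpoints are in the lists. Two corners are *adjacent* if they differ in one coordinate, take consecutive list values there, and are joined by a straight path. The next claim is due to Mansour et al. We include a short proof.

**Claim 2.** *From any state $s$ to any corner, some shortest path first goes monotonically to a corner of the surface of $s$, and then moves between adjacent corners.*

*Proof.* Take a shortest path. At each time, replace coordinate $i$ by the last value of $G^i$ that it has visited. Before the first visit, use the first value that it will visit. The resulting point lies in the surface of the current state, so it is a corner. When this corner changes, the old and new corners are lattice neighbors or both lie in the surface of the previous state. Hence they are adjacent. In each coordinate, the new path travels no farther than the old one. ∎

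### 4.2 The Penalty

For $0<\eta\le1\le\Lambda$, let
$$K_0(t,u)=\sqrt{\Lambda^2(u-t)^2+\eta^2t^2}.$$
Here $t$ and $u$ will be the values of one test at the state and at its prototype. Adding $b$ to both changes $K_0$ by at most $\eta|b|$. In contrast, $K_0$ grows steeply in $|u-t|$ once $|u-t|$ exceeds a small fraction of $|t|$. We need a piecewise linear version with few pieces.

**Lemma 1.** *There is a set $Z$ of $O(\Lambda^2\eta^{-2}\log N)$ integers, containing $0,\pm1$ and extending beyond $\pm N$, and a continuous function $K$ such that:*

(a) *on each rectangle of the grid $Z\times Z$, $K$ is the minimum of two affine functions that agree on a diagonal;*

(b) *$K-K_0$ changes by at most $\eta$ between neighboring lattice points.*

*Proof.* Put $\theta=\eta^2/(24\Lambda^2)$, $z_0=0$ and $z_{l+1}=z_l+\max(1,\lfloor\theta z_l\rfloor)$. Stop after passing $N$, and let $Z=\{\pm z_l\}$. At each grid point, choose a rational value within $\eta/4$ of $K_0$. On each rectangle, interpolate linearly on two triangles, using a diagonal that makes the result concave. This gives (a). It also gives (b) on unit squares.

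We have $K_0(x)=\|Tx\|_2$ for a matrix with $\|T\|_2\le2\Lambda$ and $\|T^{-1}\|_2\le2/\eta$. So the Hessian of $K_0$ at $x$ has norm at most $8\Lambda^2/(\eta\|x\|_2)$.

A rectangle whose longer side is $\ell\ge2$ lies at distance at least $\ell/\theta$ from the origin. The gradient of $K_0$ therefore varies on it by at most $8\sqrt2\Lambda^2\theta/\eta\le\eta/2$. Each partial derivative of $K$ is within $\eta/2$ of a difference quotient of $K_0$ along a side. This proves (b). ∎

### 4.3 The Existence of a Structured Near-Optimal Policy

Fix a polyhedral MDP and set
$$\eta=\frac{\epsilon}{3mA^2},\qquad\Gamma=d^2A^d,\qquad\Lambda=4(\kappa+1)\Gamma.$$
Let $\mathbf K(s,y)=\sum_jK(h_j(s),h_j(y))$. For a function $V$ on $S$, define
$$U_V(s)=\min_{y\sim s}\ \{V(y)+\mathbf K(s,y)\}.$$
A minimizer is a *prototype* of $s$.

**Lemma 2.** *Let $V$ be $\kappa$-regular.*

(a) *If $y$ is a prototype of $s\ne g$, then $\mathcal L_aU_V(s)\le\mathcal L_aV(y)+\epsilon$ for every action $a$.*

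(b) *$U_V(s)-U_V(g)\le V(s)-V(g)+\epsilon V^*(s)$ for every $s$.*

*Proof.* Let $s\sim y$, and let $\xi$ be a possible step in their cell. Then $|\dot h_j(\xi)|\le A^2$, so Lemma 1(b) gives
$$|\mathbf K(s+\xi,y+\xi)-\mathbf K(s,y)|\le3m\eta A^2=\epsilon.\tag{2}$$

The main point is that $s+\xi\sim y+\xi$ when $y$ is a prototype of $s$. Suppose that some test $h_i$ violates this. Write $t=h_i(s)$, $u=h_i(y)$ and $x=|u-t|$. Then $x\ge1$, and zero lies weakly between $t+\dot h_i(\xi)$ and $u+\dot h_i(\xi)$. Hence $|t|\le x+A^2\le2A^2x$, which gives $\eta|t|\le\Lambda x$. Moving $u$ toward $t$ by at least 1, without passing it, therefore lowers $K_0(t,u)$ by at least
$$\frac{\Lambda^2(2x-1)}{2\sqrt2\,\Lambda x}>\frac\Lambda3.\tag{3}$$

We find a short move of $y$ that does this. Let $C$ be the cone of vectors $v$ such that, for every $j$, $\dot h_j(v)$ is zero or has the sign of $\dot h_j(y-s)$. The tests include the coordinates, so $C$ is pointed. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries at most $A^{d-1}$ in absolute value.

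By Carathéodory's theorem, $y-s$ is a nonnegative combination of at most $d$ generators. Separating the integer and fractional parts of the coefficients writes $y-s$ as a sum of integer vectors in $C$, each of norm at most $\Gamma$. One of them, $v$, has $\dot h_i(v)\ne0$.

Put $y'=y-v$. Both $v$ and $y-s-v$ lie in $C$, so every $h_j(y')$ lies between $h_j(s)$ and $h_j(y)$. Thus $y'\sim s$. Replacing $y$ by $y'$ has three effects:

- No $K_0$ term increases, and the $i$-th decreases by more than $\Lambda/3$, by (3).
- The terms $K-K_0$ increase by at most $m\eta A\Gamma\le\Gamma$ in total.
- $V$ increases by at most $\kappa\Gamma$.

The net change is negative, which contradicts the choice of $y$.

So $y+\xi$ is a candidate in the minimum that defines $U_V(s+\xi)$. By (2),
$$U_V(s+\xi)-U_V(s)\le V(y+\xi)-V(y)+\epsilon.$$
The law of $\xi$ is the same at $s$ and at $y$. Taking expectations proves (a).

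For (b), note that $U_V(s)\le V(s)+\mathbf K(s,s)$, with equality at $g$. Costs are at least 1, so some possible trajectory leads from $s$ to $g$ in at most $V^*(s)$ steps. Applying (2) along it gives $\mathbf K(s,s)-\mathbf K(g,g)\le\epsilon V^*(s)$. ∎

### 4.4 Building the Decision Tree

**Lemma 3.** *For any $V$, a tree of depth $d^{O(1)}\log(m|Z|)$ maps each state to one of its prototypes.*

*Proof.* Consider the lines that carry the sides and chosen diagonals of the grid rectangles. Pull them back under the maps $(s,y)\mapsto(h_j(s),h_j(y))$. This gives $O(m|Z|^2)$ hyperplanes in $\mathbb R^{2d}$, whose arrangement has $(m|Z|)^{O(d)}$ faces.

Let $F$ be a face that contains a pair of states $s\sim y$. Since $0\in Z$, the face determines their cell. For each $j$, it is mapped into one closed triangle of some rectangle $I_j\times J_j$. Sum the corresponding affine pieces of $K$, and write the result as $\phi_F(s)+\psi_F(y)$.

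Let $X_F$ be the states of the cell with $h_j\in I_j$ for all $j$. Define $Y_F$ in the same way from the $J_j$. By Lemma 1(a),
$$\mathbf K(s,y)\le\phi_F(s)+\psi_F(y)\qquad\text{on }X_F\times Y_F,$$
with equality for pairs in $F$.

Let $y_F$ minimize $V+\psi_F$ on $Y_F$. This state does not depend on $s$. Put $q_F(s)=\phi_F(s)+\psi_F(y_F)+V(y_F)$. For $s\in X_F$,
$$q_F(s)\ge V(y_F)+\mathbf K(s,y_F)\ge U_V(s).$$
Conversely, if $y$ is a prototype of $s$ and $F$ contains $(s,y)$, then $q_F(s)\le U_V(s)$. So if $F$ minimizes $q_F(s)$ subject to $s\in X_F$, then $y_F$ is a prototype of $s$.

Such an $F$ is determined by the signs of the functions $h_j-z$, for $z\in Z$, and $q_F-q_{F'}$. There are $(m|Z|)^{O(d)}$ of these affine functions. Apply point location. ∎

*Proof of Theorem 2.* Apply Lemma 3 to $V^*$, and label each leaf with an optimal action at its prototype. Lemma 2(a) and the Bellman equation give
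$$\mathcal L_{\pi(s)}U_{V^*}(s)\le-c(s,\pi(s))+\epsilon\le-(1-\epsilon)c(s,\pi(s)).$$
Claim 1(i) and Lemma 2(b) now give $V^\pi\le\frac{1+\epsilon}{1-\epsilon}V^*$. Finally, $\log(m|Z|)=O\big(d\log(m\kappa A\log N/\epsilon)\big)$. Replace $\epsilon$ by $\epsilon/4$. ∎

### 4.5 The Algorithm

The construction above uses $V^*$, which may have exponentially many entries. For a noisy maze, a small MDP suffices.

Use the lists $G^i=L^i+Z$. For a state $x$, let $\mathrm{round}(x)$ move each coordinate outside $G^i$ to one of its two neighbors in $G^i$, independently and without bias. Since $G^i$ contains $L^i$ and $L^i\pm1$, rounding preserves the cell.

> **Algorithm 1**
>
> 1. Build an MDP $\mathcal M'$ on the corners. At $y\neq g$, an action costs 1, draws $\xi$ as in the maze, and moves to $\mathrm{round}(y+\xi)$.
> 2. Compute its optimal value $V'$ and an optimal policy $\pi'$.
> 3. At state $s$, find a corner $y\sim s$ that minimizes $V'(y)+\mathbf K(s,y)$, and play $\pi'(y)$.

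*Proof of Theorem 3.* Put $\hat V(x)=\mathbb EV'(\mathrm{round}(x))$. We first show that $\hat V$ is $\kappa$-regular for $\kappa=1/(2p-1)$.

Let $y\ne z$ be corners. By Claim 2, a shortest path from $y$ to $z$ starts with a segment to an adjacent corner. A unit move along that segment, followed by rounding, lowers the expectation of $D(\cdot,z)$ by 1. Any other outcome raises it by at most 1. As in (1), it follows that $V'$ is finite and $V'(y)\le\kappa D(y,z)+V'(z)$. Inside a cell, the increments of $\hat V$ are averages of difference quotients of $V'$ between adjacent corners. So $\hat V$ is $\kappa$-regular.

Between consecutive points of $G^i$, the functions $\pm\hat V(y)+\mathbf K(s,y)$ are concave in $y_i$. Hence, for both $\hat V$ and $-\hat V$, every state has a prototype that is a corner. At a corner $y\ne g$, the Bellman equation of $\mathcal M'$ reads
$$\min_a\mathcal L_a\hat V(y)=-1.$$

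By Lemma 2(a), the policy $\pi$ of Algorithm 1 gives $U_{\hat V}$ drift at most $-1+\epsilon$. Claim 1(i) and Lemma 2(b) yield
$$(1-\epsilon)V^\pi\le\hat V+\epsilon V^*.$$
Lemma 2(a) also shows that $-U_{-\hat V}$ has drift at least $-1-\epsilon$ under every action. Lemma 2(b) and Claim 1(ii) yield
$$\hat V-\epsilon V^*\le U_{-\hat V}(g)-U_{-\hat V}\le(1+\epsilon)V^*.$$
Together these give $V^\pi\le\frac{1+3\epsilon}{1-\epsilon}V^*$. Replace $\epsilon$ by $\epsilon/8$.

For fixed $d$, the number of corners is polynomial in $k$, $1/\epsilon$ and $\log N$, and linear programming solves $\mathcal M'$. The functions $\mathbf K(\cdot,y)$ are sums of piecewise linear functions of single coordinates, with polynomially many breakpoints in total. After a binary search in each coordinate, all the objectives in step 3 are affine. Point location among their differences finds the smallest. ∎

### 4.6 Two Examples

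**Several robots.** Let $\nu$ robots occupy distinct points of a planar maze in $[0,N]^2$ with $k$ obstacles. The goal is a joint configuration. An action moves one robot, and collisions are blocked. The chosen action is executed with probability at least $p$. Otherwise another action, or none, is executed, with probabilities that depend only on the chosen action.

Use the tests $x-\ell$ for robot coordinates $x$ and obstacle or goal coordinates $\ell$. Add the tests $x-x'-b$, for $b\in\{-1,0,1\}$ and coordinates $x,x'$ of two robots on the same axis. These tests determine the dynamics.

Let $s\sim y$ be distinct. Choose an axis and an orientation in which $y-s$ has a positive entry. Advance by one step the robots whose entry is largest. Every test value moves weakly toward its value at $y$, so the new configuration is in the same cell. Moving the frontmost robot first avoids collisions. Repeating this reaches $y$ in $\|s-y\|$ moves, so the argument of (1) shows that $V^*$ is $1/(2p-1)$-regular. Theorem 2 gives depth $\nu^{O(1)}\log(k\log N/\epsilon)$.

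**Regularity is needed.** Take the states $(x,j)$ with $0\le x\le N$ and $j\in\{0,1,2\}$, and the goal $(0,3)$. At $(x,0)$ the agent chooses between $(x,1)$ and $(x,2)$. It then moves from $(x,j)$ to $(x-1,3-j)$ until $x=0$, and then to the goal. The last step costs $10N$ if it starts at $(0,2)$. All other steps cost 1.

A 2-optimal policy must compute the parity of $x$. By convexity of the leaves, it needs $N+1$ of them. Here $m$ and $A$ are constant and $\kappa=O(N)$. So the term $\log\kappa$ in Theorem 2 is necessary.

## 5 Conclusion and Open Problems

Sideways slip creates a tradeoff between accuracy and interpretability, even with one obstacle. The tradeoff is mild, since the relative loss decays exponentially with the depth of the tree. This decay holds for all polyhedral MDPs with regular value.

We do not know whether the term $\log\log N$ can be removed outside slippery mazes. We have not determined the best dependence on $d$. For environments with oblique tests, we prove that the tree exists but give no polynomial-time construction. It would also be useful to know when axis-aligned tests suffice.

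## Appendix A: Analysis of Slippery Mazes

Let $W\ge2$ be an integer. The letter $Q$ denotes a quantity of size $(2k)^{O(d)}$ that may change from line to line. It never depends on $W$ or on the coordinates of the obstacles.

Let $\nabla_af(s)$ be the change of $f$ under the move $a$, which is zero if the move is blocked. Put $\Delta_i=\nabla_{e_i}+\nabla_{-e_i}$. Then
$$\mathcal L_af=\mu\nabla_af+\sum_i\beta_{a,i}\Delta_if,\tag{4}$$
where $\beta_{a,i}$ is $\beta'$ if $a=\pm e_i$ and $\beta$ otherwise. Note that $\sum_i\beta_{a,i}\le1$ and $\mu\ge2p-1$.

### A.1 No Policy Is Much Faster than $D/\mu$

**Lemma 4.** $V^*\ge(D-QW)/(\mu+1/W)$.

*Proof.* Let $\rho_i(s)$ be the distance from $s_i$ to $L^i$. Give an edge in direction $i$ weight 0 if both its ends have $\rho_i\le3W$, and weight 1 otherwise. Let $D'$ be the weighted distance to $g$.

A path can be made monotone between its first and last visits to a cell without increasing its weight. So some lightest path visits each cell at most once, monotonically. It has at most $QW$ edges of weight 0. Hence $D'\ge D-QW$.

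Put $f(s)=\mathbb ED'(s+\zeta)$, where the $\zeta_i$ are independent. If $\rho_i(s)>W$, then $\zeta_i$ is uniform on $\{-W,\dots,W\}$. Otherwise $\zeta_i=0$. The point $s+\zeta$ lies in the cell of $s$. We have $f(g)=0$ and $f\ge D'-dW$.

If $\rho_i(s)\le W+1$, then $\nabla_{\pm e_i}f(s)=0$. Indeed, after fixing the other $\zeta_j$, all the points involved are joined by edges of weight 0. If $\rho_i(s)\ge W+2$, then along direction $i$, $f$ is a moving average of a 1-Lipschitz function. So $|\nabla_{\pm e_i}f(s)|\le1$ and $|\Delta_if(s)|\le2/(2W+1)$.

By (4), $\mathcal L_af\ge-\mu-1/W$. Apply Claim 1(ii). ∎

### A.2 A Simple Policy That Is Almost as Fast

**Lemma 5.** *There is a Lipschitz function $U\ge0$ with $U(g)=0$ such that*
$$U\le(1+1/W)D/\mu+QW\qquad\text{and}\qquad\min_a\mathcal L_aU(s)\le-1\quad(s\ne g).$$
*A minimizing action is computed by a tree of depth $d^{O(1)}\log(kW)$.*

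*Proof.* Put $\lambda=(1+1/W)/\mu$, $b=2/(2p-1)\ge\lambda$ and $r=\lceil bW\rceil$.

**Hubs.** A maximal interval of integers disjoint from $L^i$ is a *long gap* if it has more than $4r$ points. Removing the long gaps leaves finite intervals, called *blocks*. Let $G^i$ be the union of the blocks.

A *hub* $H$ is a connected component of the states in a product of blocks $\prod_iB_i$. Hubs are unions of cells of diameter at most $4dr$. So there are at most $Q$ hubs, each of path diameter at most $QW$. Put $D_H=\min_HD$, and give the hubs ranks $1,2,\dots$ in order of increasing $D_H$.

The *star* of $H$ consists of the states $s$ with two properties:

- Each $s_i$ lies in $B_i$ or in a long gap next to it.
- The point of $\prod_iB_i$ nearest to $s$ lies in $H$.

That nearest point lies in the surface of $s$. Consequently, a state that neighbors the star and has the first property also belongs to the star.

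**The potential.** For a block $B$, let $\psi_B=0$ on $B$. In an adjacent long gap with $n\le\infty$ points, let $\psi_B=\sigma_1+\dots+\sigma_l$ at distance $l$ from $B$, where
$$\sigma_l=\max\Big\{\min\Big\{\frac{l-1}W,\lambda\Big\},\ b-\frac{n-l}W\Big\}.$$
The slopes start at 0 and increase by at most $1/W$ at a time. They equal $\lambda$ for $r<l\le n-r$, and they end at $b$ if $n$ is finite. In particular, $\psi_B\le\lambda l+br$.

Let $R\le QW$ be $dr$ plus the largest hub diameter, and let $C=b(R+r+2)$. On the star of $H$, put
$$q_H(s)=\lambda D_H+C\,\mathrm{rank}(H)+\sum_i\psi_{B_i}(s_i).$$
Define
$$U(s)=\min\Big\{bD(s),\ \min_{H,\ z\in\mathrm{star}(H)}\big(q_H(z)+bD(s,z)\big)\Big\}.$$
This function changes by at most $b$ between neighbors, and $U(g)=0$.

By Claim 2, $D(s)=\|s-z\|+D(z)$ for some corner $z$ in the surface of $s$. The state $s$ lies in the star of the hub $H$ of $z$. So $U(s)\le q_H(s)\le\lambda D(s)+QW$.

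**The drift.** Let $s\ne g$. If the minimum is attained by $bD(s)$ or with $z\ne s$, then some move lowers $U$ by $b$. By (1), its drift is at most $-2$.

Otherwise $U(s)=q_H(s)$ for some $H$. We claim that some $s_i$ is farther than $r$ from $B_i$. Suppose not. Then $s$ is within path distance $R$ of every point of $H$. If $g\in H$, then $U(s)\le bR<q_H(s)$, a contradiction.

If $g\notin H$, take $z\in H$ with $D(z)=D_H$. By Claim 2, a shortest path from $z$ to $g$ starts with a segment to an adjacent corner $z'$. Since $D(z')<D_H$, the segment crosses a long gap into a hub $H'$ of smaller rank. Its first point $z''$ after $z$ lies in the star of $H'$. Therefore
$$U(s)\le q_{H'}(z'')+b(R+1)\le\lambda D_H+C(\mathrm{rank}(H)-1)+b(R+r+1)<q_H(s).$$
This contradiction proves the claim.

Let $a$ move that coordinate toward $B_i$. Then $\nabla_aU(s)\le-\lambda$. We also have $\Delta_jU(s)\le1/W$ for every $j$. At the far end of a gap, the inward increment is at most $-b$ and the outward increment is at most $b$. Everywhere else, the bound follows by comparing $U$ with $q_H$. By (4), $\mathcal L_aU(s)\le-\mu\lambda+1/W=-1$.

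**The tree.** The *middle* of a long gap consists of its points farther than $r+1$ from $L^i$. Partition each axis into middles and single integers. This takes $O(kW)$ parts. Let $P\subseteq S$ be a product of parts. We show that, on $P$, the function $U$ is a minimum of at most $4^d$ affine functions.

Fix $s\in P$ and a path that attains $U(s)$, ending at $g$ or at $z$. From any $\tilde s\in P$, build a new path by treating each coordinate $i$ whose part is a middle as follows.

- If the old path leaves that middle, first at the value $e$, move coordinate $i$ to $e$ at the start. Skip its old moves up to that exit.
- If the old path never leaves that middle, skip all its moves in coordinate $i$.

Keep all other moves. Each point of the new path shares a cell with a point of the old one, so the new path is valid. It ends at $g$ if the old path did, and otherwise in the same star.

Its cost bounds $U(\tilde s)$ from above. This bound is affine in $\tilde s$, with slopes in $\{\pm b,\pm\lambda\}$ in the middle coordinates. Since $\lambda\le b$, the bound at $\tilde s=s$ is at most $U(s)$, so it is tight there. Two such bounds with the same slopes must coincide. Hence there are at most $4^d$ of them.

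Binary search and point location now find an affine formula for $U(s)$ in depth $O(d\log(kW))+d^{O(1)}$. Do this at $s$ and at its $2d$ neighbors. Then compare the $2d$ resulting affine formulas for $\mathcal L_aU(s)$. ∎

*Proof of Theorem 4(a).* Take $W=\lceil8/(\mu\epsilon)\rceil$. Play an optimal action where $(1+\epsilon)V^*<U$, and the action of Lemma 5 elsewhere. Under this policy, $\min\{U,(1+\epsilon)V^*\}$ has drift at most $-1$. By Claim 1(i), the policy is $(1+\epsilon)$-optimal.

By Lemmas 4 and 5, the inequality $(1+\epsilon)V^*(s)<U(s)$ implies $D(s)\le Q/\epsilon^2$. A lookup table on the cube of that radius around $g$ is a tree of depth $O(d\log(Q/\epsilon))$. Outside the cube, use the tree of Lemma 5. ∎

We record a consequence for later use. Fix $k$ and $d$, and write $v=\mu V^*$. Lemmas 4 and 5 with $W\approx\sqrt{D(s)}$ give
$$v(s)=D(s)+O\big(\sqrt{D(s)}\big).\tag{5}$$
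Applying this with any state $z$ as the goal gives
$$v(s)\le v(z)+D(s,z)+O\big(\sqrt{D(s,z)}\big).\tag{6}$$

## Appendix B: Lower Bounds

We work in the plane, with coordinates $(x,y)$. For $d>2$, use $2(d-2)$ half-space obstacles to confine the agent to a plane. The extra moves are always blocked, and (4) still holds. Constants may depend on $d$ and on the slip probabilities.

### B.1 One Wall

The obstacle is $(0,n)\times(-2,0)$ and the goal is $(2n/3,-2)$. Put $P_0=(0,0)$, $P_1=(n,0)$ and $w=n^{1/4}$. Define $x_0$ by
$$v(P_0)+x_0=v(P_1)+n-x_0.$$
By (5), $x_0=n/3+O(\sqrt n)$.

For a standard Gaussian $X$, let
$$\Psi(t,y)=\mathbb E\Big|y+\tfrac12+\sqrt{2\beta t/\mu}\,X\Big|.$$
Then $\Psi_{yy}$ is twice the density at $y+\frac12$ of a centered Gaussian of variance $2\beta t/\mu$. We use the following facts, for $t\ge1$:

- $\mu\Psi_t=\beta\Psi_{yy}\ge0$, $|\Psi_y|\le1$ and $\Psi(t,-1)=\Psi(t,0)$.
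- $\Psi_t=O(t^{-1/2})$, while $\Psi_{tt}$ and $\Psi_{yyyy}$ are $O(t^{-3/2})$.
- $y\le\Psi(t,y)\le y+O(\sqrt t)$ for $y\ge0$.

**Lemma 6.** *For states with $|x-x_0|=O(\sqrt n)$ and $0\le y=O(\sqrt n)$, we have $v=v(P_0)+x_0+F+O(w)$, where*
$$F(x,y)=\min\{x-x_0+\Psi(n/3,y),\ \ x_0-x+\Psi(2n/3,y)\}.$$

*Proof.* Work in the half-plane $y\ge0$. Call $(x,0)$ an *exit* if $x\le0$ or $x\ge n$. Put $J(x,y)=\Psi(\max(x,0)+w^2,y)$.

Away from the exits, the only blocked planar move is downward from the top of the wall. Since $J(x,-1)=J(x,0)$, we may ignore this blocking when computing the drift of $J$. By (4) and Taylor's theorem, away from the exits:

- For the action *left*, $\mathcal L_aJ=O(w^{-3})$ if $x\ge1$, and $\mathcal L_aJ\ge0$ if $x\le0$.
- For every other action, $\mathcal L_aJ\ge\mu\nabla_aJ-O(w^{-3})$. Here $\nabla_aJ\ge-1$ for vertical moves, and $\nabla_aJ\ge0$ otherwise.

**Upper bound.** From $s=(x,y)$, play *left* until the time $\tau$ when $x_\tau\in\{0,n\}$. Then $\mu\mathbb E\tau=x-\mathbb Ex_\tau$. Since $nw^{-3}=w$,
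$$\mathbb Ey_\tau\le\mathbb EJ(s_\tau)\le J(s)+O(w)=O(\sqrt n).$$
By (6) and $|v(P_0)-v(P_1)|\le n$, we have $v(s_\tau)\le v(P_0)+x_\tau+y_\tau+O(\sqrt{y_\tau})$. Therefore
$$v(s)\le v(P_0)+x+J(x,y)+O(w).$$
Symmetrically, $v(s)\le v(P_1)+n-x+J(n-x,y)+O(w)$.

**Lower bound.** Put $\delta=16/(\mu w)$ and
$$\Phi_0=v(P_0)+x+(1-\delta)J(x,y),\qquad\Phi_1=v(P_1)+n-x+(1-\delta)J(n-x,y).$$
Away from the exits, $\mathcal L_a\Phi_0\ge-\mu-O(w^{-3})$ for every action. This bound improves by $\mu\delta$ unless $a$ is *left*. The same holds for $\Phi_1$ with *right*.

Let $f=-w\ln(e^{-\Phi_0/w}+e^{-\Phi_1/w})$. Let $\theta_0,\theta_1$ be the two exponentials at the current state, normalized to sum to 1. A step changes $\Phi_0$ and $\Phi_1$ by amounts $u_0,u_1\in[-2,2]$. The inequality $e^z\le1+z+z^2$, valid for $|z|\le1$, shows that $f$ then changes by at least
$$\theta_0u_0+\theta_1u_1-16\theta_0\theta_1/w.$$
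No action is both *left* and *right*. So the improvement in the drift is at least $\mu\delta\min(\theta_0,\theta_1)\ge16\theta_0\theta_1/w$. Hence $\mathcal L_af\ge-\mu-O(w^{-3})$ for all $a$, away from the exits.

At an exit with $x\le0$, we have $f\le v(P_0)-|x|+O(w)$. If $|x|$ exceeds a large multiple of $\sqrt n$, then (5) gives $v(x,0)\ge v(P_0)$. Otherwise, (6) gives $v(x,0)\ge v(P_0)-|x|-O(w)$. The other exits are symmetric. So $v\ge f-O(w)$ at all exits.

An optimal policy from $s$ reaches an exit at a time $\tau$ with $\mathbb E\tau=O(n)$. Optional stopping gives
$$v(s)=\mathbb E[\mu\tau+v(s_\tau)]\ge f(s)-O(w)\ge\min\{\Phi_0(s),\Phi_1(s)\}-O(w).$$

In the stated range, $\delta J=O(w)$. Also $J(x,y)=\Psi(n/3,y)+O(1)$ and $J(n-x,y)=\Psi(2n/3,y)+O(1)$. The lemma follows. ∎

*Proof of Theorem 4(b).* The two terms of $F$ are equal on the curve
$$x=\gamma(y)=x_0+\tfrac12\big(\Psi(2n/3,y)-\Psi(n/3,y)\big).$$
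The first term is smaller to its left, and the second to its right. By the formula for $\Psi_{yy}$, there are $c_0,c_1>0$ such that, for $0\le y\le c_0\sqrt n$,
$$\gamma''(y)\le-c_1/\sqrt n,\qquad|\Psi_y(n/3,y)|\le\tfrac12,\qquad|\Psi_y(2n/3,y)|\le\tfrac12.$$
In particular, $|\gamma'|\le1/2$.

Take a tree with $M$ leaves. Put $r=\lfloor c_2\sqrt n/M^2\rfloor$ for a small constant $c_2$. Each of the $M-1$ tests cuts the strictly concave curve $x=\gamma(y)+10r$ in at most two points. So one leaf contains the arc over an interval $|y-y_0|\le\ell$ inside $[0,c_0\sqrt n]$, where $\ell=c_0\sqrt n/(4M)$.

By convexity, the leaf contains the region between this arc and its chord. For $|y-y_0|\le\ell/2$, that region has horizontal width at least $3c_1\ell^2/(8\sqrt n)$. For small $c_2$, this width is at least $20r$, and $r+1\le\ell/2$. So the leaf contains all points with
$$|y-y_0|\le r+1\qquad\text{and}\qquad|x-\gamma(y)|\le10r.$$
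It therefore contains two $\ell_1$ balls of radius $r$, centered at states near $(\gamma(y_0)\pm5r,y_0)$. One lies entirely to the left of the curve $x=\gamma(y)$, and the other entirely to its right.

If the action of the leaf is *right*, let $s$ be the center of the left ball. Otherwise let $s$ be the center of the right ball. Starting from $s$, the agent uses this action $a$ for its first $r$ steps.

On the chosen ball, $F$ is linear in $x$ and convex in $y$, and $\nabla_aF\ge-1/2$. By (4), $\mathcal L_aF\ge-\mu/2$ during these steps. Lemma 6 gives
$$\mu V^\pi(s)\ge\mu r+\mathbb Ev(s_r)\ge v(s)+\mu r/2-O(w).$$
If $M\le cn^{1/8}$ for a small enough $c$, then $V^\pi(s)\ge V^*(s)+r/4$. Finally, $V^*(s)=O(n)$ by (5). ∎

**Remark.** The proof also works when the maze is fenced in to $|x|,|y|\le n^2$. Count the fence among the exits. There, $v\ge n^2-O(n)$ and $f\le(1-\delta)n^2+O(n)$, so $v\ge f$. In the upper bound, a blocked upward slip only lowers the drift of $J$. Hence the term $\log(1/\epsilon)$ is also necessary in Theorems 2 and 3.

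### B.2 Many Walls

*Proof of Theorem 4(c).* Let $j=k-2d$. Use $2d$ obstacles to fence in the planar box $[0,2j]\times[0,\ell]$. Place a wall on each odd column, leaving a one-point opening alternately at the top and at the bottom. This creates a winding corridor with $j+1$ columns. Put the goal at one end.

Consider a tree with at most $j$ leaves. Each of its tests changes outcome at most once along each column. So there are $h\ge(\ell-1)/j^2$ consecutive interior rows on which each column lies in a single leaf. Two columns share a leaf on these rows. By convexity, two consecutive columns do. In one of them, the action of the leaf does not point along the corridor toward the goal.

Start in the middle of this stretch, and let $Y$ be the progress toward the goal along the corridor. Inside the stretch, $Y$ has nonpositive drift. Hence $\max(Y,0)^2$ has drift at most 1 until the agent reaches the forward end of the stretch. Reaching that end therefore takes $\Omega(h^2)$ steps in expectation.

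On the other hand, $V^*=O(j\ell)$ by (1). For $\ell$ large in terms of $j$, the tree is not 2-optimal. ∎
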